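# Spurious Modes in Higher-Degree Local Likelihood Estimation of a Log-Variance Function

Claude

*Autonomous unpublished manuscript*

## Abstract

SiZer for a log-variance function reads trends in the variance from the slopes of local polynomial likelihood fits. It is implemented with linear fits, but its limit theory is stated for every degree. We show that no degree above one can be relied on to count modes. Fix the Gaussian kernel, a bandwidth, a degree $p\ge2$, and a design density on $[0,1]$ bounded away from zero and infinity. For every large $L$, we construct an $L$-Lipschitz log-variance function that only decreases and then increases, but whose scale-space slope alternates in sign at least $c\sqrt L$ times, with magnitude at least $c\sqrt L$. With a known mean and bounded conditional fourth moments, the slope estimated from $n$ observations does the same with probability at least $1-CL/n$. For $p=2$ the count is optimal up to logarithmic factors, even among all $L$-Lipschitz functions, provided that slopes smaller than a fixed negative power of $L$ are ignored. The corresponding count is $O(\log L)$ for local linear likelihood, and for least squares fits of any fixed degree to the log-variance.

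Key words: Local likelihood, Lower bound, Quadrature, Scale-space, SiZer, Spurious modes, Variance function

## 1 Introduction

Consider independent observations from the regression model

$$Y_i=m(X_i)+v(X_i)^{1/2}\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

in which the covariate has density $f$ on $[0,1]$ and the errors have conditional mean 0 and variance 1. Our interest is in the shape of $s=\log v$.

Yu and Jones (2004) estimated $s$ by local normal likelihood. Park and Huh (2013) combined this estimator with the SiZer method of Chaudhuri and Marron (1999), which marks the locations and bandwidths at which a fitted slope is significantly positive or negative. Their maps use local linear fits. Their Theorems 1 and 2, on convergence to a scale-space surface, allow any degree. Raising the degree is a natural way to try to improve the maps, since a local quadratic is the standard recommendation for a first derivative (Fan and Gijbels, 1996).

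A mode of a scale-space surface is evidence of a true mode only if smoothing does not create modes. Gaussian convolution has this property (Karlin, 1968; Silverman, 1981), and Chaudhuri and Marron (2000) brought it into the theory of SiZer. Huckemann et al. (2016) treated the circle, and Pinelis (2021) determined when several kernel regression estimators preserve monotonicity. The closest negative results that we know are those of Hall et al. (2004), who showed that with common compactly supported kernels the number of modes of a density estimate need not be monotone in the bandwidth. These works concern linear smoothers. We know of no earlier determination of how many modes a local likelihood fit can create.

This article gives a lower bound for every degree $p\ge2$ and a nearly matching upper bound for $p=2$. For any fixed bandwidth and any design density bounded away from zero and infinity, a log-variance with a single valley and a large Lipschitz constant $L$ can produce order $\sqrt L$ false modes. With a known mean, order $L$ observations are enough to see them. For $p=2$, no $L$-Lipschitz function of any shape produces substantially more sign changes above a polynomially small threshold. The effect is nonlinear: least squares smoothing of $s$ gives only $O(\log L)$ such sign changes.

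Section 2 defines the scale-space slope and states the results. Section 3 constructs the example, and Section 4 discusses its scope. The proofs are completed in Section 5.

## 2 Sign changes of the log-variance slope

### 2.1 The local likelihood fit

Let $K$ be the standard normal density, fix $h>0$, and let $\Pi_p$ denote the polynomials of degree at most $p$. Given a pilot estimate $\widehat m$, put $\widehat R_i=\{Y_i-\widehat m(X_i)\}^2$. The local likelihood fit $\widehat P_x$ minimizes

$$\sum_{i=1}^n\big\{P(X_i)+\widehat R_i e^{-P(X_i)}\big\}K\Big(\frac{X_i-x}{h}\Big)\tag{2.1}$$

over $P\in\Pi_p$. The estimated slope is $\widehat s_h'(x)=\widehat P_x'(x)$. We use the following assumptions.

(A.1) The density $f$ is bounded away from zero and infinity on $[0,1]$.

(A.2) The pairs $(X_i,\varepsilon_i)$ are i.i.d., with $E(\varepsilon_i|X_i)=0$, $E(\varepsilon_i^2|X_i)=1$ and $E(\varepsilon_i^4|X_i)\le\kappa_0$.

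Let $\mu_x$ be the probability measure with density proportional to $K((u-x)/h)f(u)$. For bounded $s$, the strictly convex and coercive criterion

$$\int\big(P+e^{s-P}\big)\,d\mu_x\tag{2.2}$$

has a unique minimizer $P_x\in\Pi_p$. We call $s_h'(x)=P_x'(x)$ the *scale-space slope*.

For fixed $s$ and a uniformly consistent pilot, $s_h'(x)$ is the probability limit of $\widehat s_h'(x)$, by the law of large numbers and the convexity lemma of Pollard (1991). Park and Huh center their process at $E\widehat s_h'(x)$, which has the same limit whenever the conclusion of their Theorem 1 holds. Our proofs do not use their theorems.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $p,f,h,\kappa_0$ and the interval $J$ in Theorem 1, but not on $s,L,\delta$ or $n$.

### 2.2 Counting features in scale-space

For a function $g$ on $[0,1]$ and $\delta\ge0$, let $S_\delta(g)$ be the supremum of those $N$ for which there are points $x_0<\dots<x_N$ with $|g(x_l)|>\delta$ and alternating signs. Set $S_\delta(g)=0$ if there are no such points. Thus $S_\delta(s_h')$ counts the color changes in an ideal SiZer row that flags slopes exceeding $\delta$ in magnitude.

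Let $\mathcal L(L)$ be the class of functions on $[0,1]$ with Lipschitz constant at most $L$. A *valley* is a function that is strictly decreasing up to some point of $(0,1)$ and strictly increasing afterwards. Let $\mathcal V(L)$ consist of the real-analytic valleys in $\mathcal L(L)$.

The following benchmarks come from standard arguments and are included for comparison.

**Proposition 1** *Assume (A.1), and let $L\ge2$ and $0<\delta\le1$.*

(i) *If $p=1$ and $s\in\mathcal V(L)$, then $S_0(s_h')\le1$.*

(ii) *If $p=1$ and $s\in\mathcal L(L)$, then $S_\delta(s_h')\le C\log(L/\delta)$.*

(iii) *For every $p\ge1$ and $s\in\mathcal L(L)$, the bound in (ii) holds for the slope at $x$ of the least squares projection of $s$ onto $\Pi_p$ in $L^2(\mu_x)$.*

### 2.3 Main results

Define the event

$$\mathcal E_n=\big\{|\widehat m(X_i)-m(X_i)|\le\tfrac12v(X_i)^{1/2}\text{ for all }i\big\}.$$

**Theorem 1** *Assume (A.1). Let $p\ge2$ and let $J\subset(0,1)$ be a nonempty open interval. For every $L\ge C$, there are $s\in\mathcal V(L)$ and equally spaced points $x_1<\dots<x_N$ in $J$, with $N\ge c\sqrt L$, having the following properties.*

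(i) *For $l=1,\dots,N$,*
$$(-1)^l s_h'(x_l)>c\sqrt L.$$

(ii) *If (A.2) also holds, then with probability at least $1-CL/n-P(\mathcal E_n^c)$ all the estimates $\widehat s_h'(x_l)$ exist and satisfy the same inequalities.*

For fixed $L$ and a uniformly consistent pilot, the probability in (ii) tends to one. Suppose that a SiZer row contains the pixels $x_l$ and uses intervals centered at $\widehat s_h'$ whose widths tend to zero in probability. With probability tending to one, it reports at least order $\sqrt L$ significant peaks, although $v$ has no interior peak.

When $m$ is known, $\mathcal E_n$ is certain and $L$ can be a small multiple of $n$. A valley depending on $n$ then produces order $\sqrt n$ sign changes, with probability as close to one as desired.

**Theorem 2** *Assume (A.1) and let $p=2$. For $L\ge2$, $0<\delta\le1$ and every $s\in\mathcal L(L)$,*

$$S_\delta(s_h')\le C\sqrt L\,(\log L)\{\log(L/\delta)\}^3.$$

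Since $S_\delta$ is nonincreasing in $\delta$, the two theorems determine the exponent.

**Corollary 1** *Assume (A.1), let $p=2$ and fix $a>0$. For all large $L$ and all $\delta\in[L^{-a},c\sqrt L]$,*

$$c\sqrt L\le\sup_{s\in\mathcal V(L)}S_\delta(s_h')\le\sup_{s\in\mathcal L(L)}S_\delta(s_h')\le C_a\sqrt L\,(\log L)^4,$$

*where $C_a$ also depends on $a$.*

## 3 A valley with many false modes

The criterion (2.2) penalizes underestimation exponentially and overestimation only linearly. For steep $s$, the fit therefore resembles a best polynomial majorant. Classically, such a majorant touches the function at the nodes of a quadrature rule (Bojanic and DeVore, 1966; Karlin and Studden, 1966).

We build a valley with many majorants, each touching it along short intervals. The fit stays near one majorant while $x$ passes through that majorant's minimum, and then moves to the next. The fitted slope follows a sawtooth.

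### 3.1 A moving quadrature rule

Fix $x_*\in J$, and let $\pi_k$ be the monic orthogonal polynomials of $\mu_{x_*}$. Choose the sign so that $\pm\pi_p'(x_*)\ge0$, and put

$$W=\pm\pi_p+\zeta\pi_1+\zeta^2\pi_2,\qquad w(x)=\int W\,d\mu_x.$$

For all sufficiently small $\zeta>0$,

$$W(x_*)\ne0,\qquad W'(x_*)>0,\qquad w(x_*)=0,\qquad w'(x_*)>0.\tag{3.1}$$

The first claim holds because $\pi_1$ and $\pi_2$ have no common zero. The second follows from $W'(x_*)\ge\zeta+O(\zeta^2)$. The last two follow from orthogonality and $w'(x)=h^{-2}\operatorname{Cov}_{\mu_x}\{W(U),U\}$.

The polynomial $\pi_p$ has $p$ simple zeros in $(0,1)$, and its Gauss quadrature weights are positive. By continuity, we can fix $\zeta$ so small that, for $x$ near $x_*$, the polynomial $W-w(x)$ has $p$ simple zeros $a_1(x),\dots,a_p(x)$ in $(0,1)$ whose interpolatory weights $\omega_k(x)$ for $\mu_x$ are at least $c$. The resulting rule is exact on $\Pi_{p-1}$ and on $W-w(x)$. Hence

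$$\int D\,d\mu_x=\sum_{k=1}^p\omega_k(x)D(a_k(x)),\qquad D\in\Pi_p.\tag{3.2}$$

Define $t(x)=-2(x-x_*)/W'(x)$, so that $t(x_*)=0$ and $t'(x_*)<0$. Choose $\eta>0$ such that $B_*=[x_*-\eta,x_*+\eta]$ lies in $(0,1)$ and contains no zero of $W$.

Now fix a closed interval $I\subset J$ centered at $x_*$. Take it so short that the quadrature properties hold on $I$, that $W'>0$, $w'>0$ and $t'<0$ on $I$, and that

$$W(B_*)\cap w(I)=\emptyset,\qquad \|W'\|\max_I|t|\le\eta,\qquad \|W''\|\max_I|t|\le1.\tag{3.3}$$

Here and below, $\|\cdot\|$ is the supremum norm on $[0,1]$. None of these choices depends on $L$.

### 3.2 The log-variance function

Let $A=L/3$, and let $M\le\sqrt A$ be a large integer to be chosen later. The constants $c,C$ will not depend on $M$. Divide $I$ into consecutive cells $I_1,\dots,I_{3M}$ of equal length $\Delta$, with midpoints $y_j$.

Let $G$ be the continuous piecewise linear function with $G(0)=0$ and slope $t(y_j)$ on $w(I_j)$, with the first and last pieces extended to infinity. It is concave. Define

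$$s_0(u)=A\big\{(u-x_*)^2+G(W(u))\big\}.\tag{3.4}$$

By (3.3), $|s_0'|\le L$ almost everywhere, and outside the interior of $B_*$ the sign of $s_0'(u)$ is that of $u-x_*$. On $B_*$ only one linear piece of $G$ is used, so $s_0''\ge A$ there. Thus $s_0$ is a valley. Denote its minimum point by $u_*$.

Extend $s_0$ continuously by constants outside $[0,1]$, and let $s$ be its convolution with the $N(0,\sigma^2)$ density. Then $s$ is real-analytic and $L$-Lipschitz. Moreover, $s'(u)$ is a positive multiple of

$$\int s_0'(r)\exp\Big\{\frac{(u-u_*)(r-u_*)}{\sigma^2}-\frac{(r-u_*)^2}{2\sigma^2}\Big\}\,dr.$$

This integral is strictly increasing in $u$, because $s_0'(r)(r-u_*)>0$ almost everywhere on $[0,1]$. Take $\sigma$ so small that $s(u_*)<\min\{s(0),s(1)\}$ and

$$\|s-s_0\|\le1.\tag{3.5}$$

Then $s\in\mathcal V(L)$. This is the function in Theorem 1.

Let $G_j$ be the affine function agreeing with $G$ on $w(I_j)$, and put

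$$q_j(u)=A\big\{(u-x_*)^2+G_j(W(u))\big\}.$$

Since $p\ge2$, we have $q_j\in\Pi_p$. Concavity gives $q_j\ge s_0$, with equality wherever $W(u)\in w(I_j)$. For $x\in I$,

$$q_j'(x)=AW'(x)\{t(y_j)-t(x)\},$$

and therefore

$$\pm q_j'(y_j\pm\Delta/4)\ge cA/M.\tag{3.6}$$

The points $x_l$ are the $N=2M$ numbers $y_j\pm\Delta/4$ with $M<j\le2M$. Section 5 shows that the fitted slope at these points differs from $q_j'$ by at most $CM$.

## 4 Discussion

The example limits what can be drawn from the scale-space theory of Park and Huh (2013). For $p\ge2$, even exact knowledge of the slope surface does not make its number of modes a lower bound for that of the variance. Better quantiles or standard errors cannot correct this, because the oscillation belongs to the target. Nor does it come from estimating the mean, since it occurs when $m$ is known. Proposition 1(i) shows that their local linear implementation is not affected by the example.

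The result describes a worst case. The valley is tailored to $f,h$ and $p$, and the assertion concerns one row of the map. Its variance ratio $\max v/\min v$ grows exponentially in $L$, and we have not optimized the constants. The example is nevertheless stable, since the proof of the alternation applies to every measurable $s$ satisfying (3.5).

We do not know the exact logarithmic factor in Corollary 1, or whether the exponent $1/2$ remains optimal for $p\ge3$. Theorem 2 concerns the scale-space slope and gives no bound at $\delta=0$.

## 5 Appendix

### 5.1 Preparatory results

We use two classical facts.

- **Bernstein's theorem** (DeVore and Lorentz, 1993, Chapter 7). A function that is real on $[0,1]$, and analytic and bounded by 1 on a fixed complex neighborhood of it, is within $Ce^{-cd}$ on $[0,1]$ of a polynomial of degree at most $d$. The constants depend only on the neighborhood.
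- **Milnor's bound** (Milnor, 1964, Theorem 3). A subset of $\mathbb R^3$ defined by weak polynomial inequalities whose degrees sum to $d$ has at most $\frac12(d+2)(d+1)^2$ connected components.

Under (A.1), the densities of $\mu_x$, $x\in[0,1]$, lie between two positive constants. As functions of $x$, they extend analytically and with a uniform bound to a fixed complex neighborhood of $[0,1]$.

For the first lemma, fix $M<j\le2M$ and $x=y_j\pm\Delta/4$. The distance from $w(x)$ to the endpoints of $w(I_j)$ is at least $c/M$. Hence there is $\rho=c/M$ such that

$$s_0=q_j\quad\text{on each interval }[a_k(x)-\rho,\,a_k(x)+\rho].\tag{5.1}$$

For large $M$ these intervals are disjoint and lie in $[0,1]$. Call the $2p$ intervals $a_k(x)\pm[\rho/2,\rho]$ the *test intervals*.

**Lemma 1** *There is $c_1>0$ such that the following holds for large $M$. Let $\lambda$ be a probability measure and $\nu$ a nonzero finite measure on $[0,1]$. Suppose that, for some $\kappa\in(0,1)$,*

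(a) *$|\int u^r\,d(\lambda-\mu_x)|\le c_1/M$ for $r=1,\dots,p$;*

(b) *$\nu(B)\ge\kappa\,\nu([0,1])$ for every test interval $B$.*

*Then $\int D\,d\lambda+\int e^{-D}\,d\nu$ has a unique minimizer $D\in\Pi_p$, and $\|D'\|\le CM\log(1/\kappa)$.*

*Proof.* After minimizing over the additive constant, it remains to minimize $\int e^{-D}d\nu$ subject to $\int D\,d\lambda=0$. Consider any such $D$ with $\int e^{-D}d\nu\le\nu([0,1])$, which is the value at $D=0$.

By (b), each test interval contains a point at which $D\ge\log\kappa$. At the node $a_k=a_k(x)$, use the test interval on the side where the tangent of $D$ does not rise. Taylor's formula and $\|D''\|\le C\|D'\|$ give

$$\log\kappa\le D(a_k)-\frac\rho2|D'(a_k)|+C\rho^2\|D'\|.$$

Multiply by $\omega_k=\omega_k(x)$ and sum over $k$. By (3.2) and (a),

$$\sum_k\omega_kD(a_k)=\int D\,d(\mu_x-\lambda)\le Cc_1\|D'\|/M.$$

Also $\sum_k\omega_k|D'(a_k)|\ge c\|D'\|$, because $D'\in\Pi_{p-1}$ and the $p$ nodes are uniformly separated. Thus

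$$c\rho\|D'\|\le\log(1/\kappa)+C(\rho^2+c_1/M)\|D'\|.$$

For small $c_1$ and large $M$, the last term is at most half the left side, which gives the bound. The sublevel set under consideration is therefore compact, so a minimizer exists. It is unique because $\nu$ has at least $2p\ge p+1$ support points, which makes the criterion strictly convex. ■

**Lemma 2** *Let $L\ge2$, let $g$ be $C_0L$-Lipschitz, and let $U$ have density proportional to $e^gf$ on $[0,1]$. Then, with $c$ depending also on $C_0$,*

$$\operatorname{Var}(\xi_1U+\xi_2U^2)\ge cL^{-5}|\xi|^2,\qquad \xi\in\mathbb R^2.$$

*Proof.* The density is at least $c$ on an interval $[u_0,u_0+1/L]\subset[0,1]$ containing a maximizer of $g$. For $D(u)=\xi_0+\xi_1u+\xi_2u^2$, rescaling and equivalence of norms on $\Pi_2$ give

$$ED(U)^2\ge cL^{-1}\{L^{-2}D'(u_0)^2+L^{-4}\xi_2^2\}\ge cL^{-5}(\xi_1^2+\xi_2^2).$$

Minimize over $\xi_0$. ■

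### 5.2 Proof of Proposition 1

Let $p=1$ and $\bar v(x)=\int v\,d\mu_x$. For fixed $x$, let $\phi(b)$ be the mean of the probability measure proportional to $e^{s(u)-bu}\mu_x(du)$. This function is strictly decreasing. The normal equations give $\phi(s_h'(x))=\int u\,d\mu_x$, so

$$\phi(0)-\phi(s_h'(x))=h^2\bar v'(x)/\bar v(x).\tag{5.2}$$

In particular, $s_h'$ and $\bar v'$ have the same sign.

(i) At a zero $x$ of $\bar v'$, the function $r=v-\bar v(x)$ is orthogonal to $1$ and $u$ under $\mu_x$. It is negative exactly on an interval, with endpoints $a<b$. Therefore

$$h^4\bar v''(x)=\int r(u)u^2\,d\mu_x=\int r(u)(u-a)(u-b)\,d\mu_x>0.$$

Every zero of $\bar v'$ is an upcrossing, so there is at most one.

(ii) Lemma 2 gives $-\phi'\ge cL^{-5}$ on $[-1,1]$. By (5.2), $|s_h'(x)|>\delta$ implies $|g(x)|>cL^{-5}\delta$, where $g=\bar v'/\int_0^1v$. The function $g$ is analytic and bounded by $C$ on a fixed neighborhood of $[0,1]$. By Bernstein's theorem, a polynomial of degree at most $C\log(L/\delta)$ has the sign of $g$ at all these points. Its degree bounds the number of sign changes.

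(iii) We may take $s(0)=0$. The moment matrix of $\mu_x$ is invertible on a fixed complex neighborhood of $[0,1]$. On a smaller neighborhood, the least squares slope is analytic and bounded by $CL$. Apply Bernstein's theorem as in (ii). ■

### 5.3 Proof of Theorem 1

We first show that, for $M<j\le2M$,

$$\int_0^1e^{s_0-q_j}\,du\le C/M.\tag{5.3}$$

On $w(I)$ we have $G'=t\circ w^{-1}+O(1/M)$, and $t\circ w^{-1}$ has derivative at most $-c$. Outside $w(I)$ we have $|G'-t(y_j)|\ge c$, because $I_j$ lies in the middle third of $I$. Integrating from $w(y_j)$ and using concavity gives

$$G_j(z)-G(z)\ge c\big(|z-w(y_j)|-C/M\big)_+^2,\qquad z\in W([0,1]).$$

The set $W^{-1}(w(I))$ is the union of the $p$ intervals $a_k(I)$, on which $|W'|\ge c$. By a change of variables, its contribution to (5.3) is at most $C(M^{-1}+A^{-1/2})$. Elsewhere the integrand is at most $e^{-cA}$ for large $M$. Since $A\ge M^2$, (5.3) follows.

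*The scale-space slope.* At $x=y_j\pm\Delta/4$, take $\lambda=\mu_x$ and $\nu=e^{s-q_j}\mu_x$. Condition (a) of Lemma 1 is trivial. By (3.5), (5.1) and (5.3), the total mass of $\nu$ is at most $C/M$ and each test interval has mass at least $c/M$. So (b) holds with a constant $\kappa$. The minimizer in the lemma is $P_x-q_j$, and hence

$$|s_h'(x)-q_j'(x)|\le CM.\tag{5.4}$$

*The estimated slope.* Write $K_i=K((X_i-x)/h)$, which lies between two positive constants. Let $\lambda$ and $\nu$ give $X_i$ the respective masses

$$\frac{K_i}{\sum_lK_l}\qquad\text{and}\qquad\frac{K_i\widehat R_ie^{-q_j(X_i)}}{\sum_lK_l}.$$

On $\mathcal E_n$,

$$\tfrac12\varepsilon_i^2-\tfrac14\le\widehat R_i/v(X_i)\le2\varepsilon_i^2+\tfrac12.$$

Together with (3.5) and (5.1), this gives, for each test interval $B$,

$$\nu([0,1])\le\frac Cn\sum_i\big(2\varepsilon_i^2+\tfrac12\big)e^{(s_0-q_j)(X_i)},\qquad
\nu(B)\ge\frac cn\sum_i\big(\tfrac12\varepsilon_i^2-\tfrac14\big)1_B(X_i).$$

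The first right side has mean at most $C/M$, and the second has mean at least $c/M$. Both have variance at most $C/(Mn)$, by (A.2), (5.3) and $s_0\le q_j$. By Chebyshev's inequality, each deviates from its mean by more than a small fixed multiple of $1/M$ with probability at most $CM/n$. There are $O(M)$ such averages. Thus (b) holds at all the points $x_l$, with a constant $\kappa$, except with probability at most $CM^2/n+P(\mathcal E_n^c)$.

For (a), let $V_r(x)$ be $n^{-1}\sum_iX_i^rK_i$ minus its expectation, for $0\le r\le p$. Then

$$E\|V_r\|^2\le2\int_0^1E\{V_r(x)^2+V_r'(x)^2\}\,dx\le C/n.$$

The denominators in the moments of $\lambda$ and $\mu_x$ are bounded below. By Markov's inequality, (a) therefore holds at all $x_l$ except with probability at most $CM^2/n$. Outside these exceptional events, Lemma 1 shows that $\widehat P_x$ exists and that (5.4) holds for $\widehat s_h'(x)$.

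Finally, take $M=\lfloor\gamma\sqrt A\rfloor$ with a small constant $\gamma\in(0,1)$. For small enough $\gamma$, the error $CM$ in (5.4) is less than half the bound $cA/M$ in (3.6). Both slopes then have the asserted signs and magnitudes. Since $N=2M\ge c\sqrt L$ and $M^2\le L$, the theorem follows. ■

### 5.4 Proof of Theorem 2

We divide $[0,1]$ into $O(\sqrt L)$ pieces and approximate the likelihood equations on each by polynomial equations of low degree. Combining polynomial approximation with bounds on connected components is a method of Yomdin; see Yomdin and Comte (2004).

*Step 1: an exponential family.* Adding a constant to $s$ does not change its fitted slope, so assume $s(0)=0$. Put

$$T(u)=(u,u^2),\qquad\tau(x)=\int T\,d\mu_x,\qquad\psi(\theta)=\log\int_0^1e^{\theta\cdot T+s}f\,du.$$

The normal equations say that $e^{s-P_x}\mu_x$ is a probability measure under which $T$ has mean $\tau(x)$. Its density is proportional to $e^{\theta(x)\cdot T+s}f$, where $\theta(x)\cdot T(u)$ equals $-P_x(u)-(u-x)^2/(2h^2)$ up to a constant. Hence

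$$\nabla\psi(\theta(x))=\tau(x),\qquad s_h'(x)=-\theta_1(x)-2x\theta_2(x).\tag{5.5}$$

The inverse function theorem shows that $\theta(x)$ is continuous.

Since $z+e^{-z}\ge|z|$, comparison with $P\equiv L$ in (2.2) gives $\int|P_x-s|\,d\mu_x\le2L+1$. Equivalence of norms on $\Pi_2$ then gives $|\theta(x)|\le CL$.

*Step 2: a partition.* Define $H(x)=\theta(x)\cdot\tau'(x)+C_1Lx$, with $C_1$ large. For $x<x'$, convexity of $\psi$ and Taylor expansion of $\tau$ at both endpoints give

$$0\le\{\theta(x')-\theta(x)\}\cdot\{\tau(x')-\tau(x)\}\le(x'-x)\{H(x')-H(x)\}.\tag{5.6}$$

Thus $H$ is continuous and nondecreasing, with total increase at most $CL$. Divide $[0,1]$ into at most $C\sqrt L$ closed intervals, each of length at most $L^{-1/2}$ and with $H$-increment at most $L^{1/2}$. Within each interval, the inner product in (5.6) is at most 1.

*Step 3: only one parameter can move far.* Fix one of these intervals, $Q$, and a point $x_0\in Q$. Let $E_0$ denote expectation under $e^{s-P_{x_0}}\mu_{x_0}$. Define

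$$e_1(u)=u-\tau_1(x_0),\qquad e_2(u)=u^2-\tau_2(x_0)-ke_1(u),$$

where $k$ minimizes $E_0|e_2|$. By moment matching,

$$E_0|e_1|\ge E_0e_1^2=\operatorname{Var}_{\mu_{x_0}}(U)\ge c.$$

Comparison with $k=0$ gives $|k|E_0|e_1|\le2$. Hence $|k|$ and $\|e_2\|$ are at most $C$.

Introduce affine coordinates $(\alpha,\beta)$ for $\theta$ by

$$\{\theta-\theta(x_0)\}\cdot\{T-\tau(x_0)\}=\alpha e_1+\beta e_2,$$

and put $Z(\alpha,\beta)=E_0\exp(\alpha e_1+\beta e_2)$. For real arguments,

$$\log Z=\psi(\theta)-\psi(\theta(x_0))-\{\theta-\theta(x_0)\}\cdot\tau(x_0)\ge0.$$

At $\theta=\theta(x)$ with $x\in Q$, convexity bounds $\log Z$ by the inner product in (5.6). So $Z<3$ there. As $\alpha e_1+\beta e_2$ is centered,

$$E_0|\alpha e_1+\beta e_2|=2E_0(\alpha e_1+\beta e_2)_+\le6.$$

The choice of $k$ gives $|\beta|E_0|e_2|\le6$, and hence $|\alpha|E_0|e_1|\le12$. We conclude that

$$|\alpha(x)|\le C_2,\qquad E_0\exp\{\beta(x)e_2\}\le C,\qquad x\in Q.$$

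Let $[\beta_-,\beta_+]\subset[-CL,CL]$ be the range of $\beta(x)$ on $Q$. Since $e_1$ and $e_2$ are bounded, we obtain for complex arguments

$$E_0|\exp(\alpha e_1+\beta e_2)|\le C\quad\text{if }|\alpha|\le2C_2\text{ and }\operatorname{Re}\beta\in[\beta_--1,\beta_++1].\tag{5.7}$$

*Step 4: polynomial approximation.* Cover $[\beta_-,\beta_+]$ by at most $C\log L$ closed intervals $B$ whose concentric doubles lie in $[\beta_--1,\beta_++1]$. Lengths growing geometrically from the two ends achieve this. On each box $Q\times[-C_2,C_2]\times B$, consider

$$F(x,\alpha,\beta)=E_0\big[\{T-\tau(x)\}\exp(\alpha e_1+\beta e_2)\big]=Z\,\{\nabla\psi(\theta)-\tau(x)\}.$$

By (5.7), $F$ is analytic in $(\alpha,\beta)$ and bounded by $C$ on the polydisc with the same center and twice the radii. Truncate its Taylor series at degree $d$ in each of these two variables, and approximate $\tau$ by Bernstein's theorem. This gives a polynomial map $\widetilde F$ of degree at most $3d$ with

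$$|F-\widetilde F|\le\epsilon:=Ce^{-cd}\quad\text{on the box.}$$

*Step 5: counting.* Let $\mathcal A$ be the subset of the box on which

$$|\widetilde F|^2\le\epsilon^2\qquad\text{and}\qquad\theta_1+2x\theta_2\le0.$$

By Milnor's bound it has at most $Cd^3$ components. Its projection on the $x$-axis is therefore a union of at most $Cd^3$ intervals. Let $\mathcal U$ be the union of these projections over all $Q$ and $B$. It consists of at most $C\sqrt L(\log L)d^3$ intervals.

If $s_h'(x)\ge0$, then the point $(x,\alpha(x),\beta(x))$ lies in one of the sets $\mathcal A$, by (5.5). Thus $x\in\mathcal U$.

Conversely, let $(x,\alpha,\beta)\in\mathcal A$. Since $Z\ge1$, we have $|\nabla\psi(\theta)-\nabla\psi(\theta(x))|\le2\epsilon$. Both parameters lie in a ball of radius $CL$, on which the smallest eigenvalue of $\nabla^2\psi$ is at least $cL^{-5}$ by Lemma 2. Hence $|\theta-\theta(x)|\le CL^5\epsilon$, and (5.5) gives

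$$s_h'(x)\ge-CL^5\epsilon.$$

Choose $d=\lceil C\log(L/\delta)\rceil$ so that the right side is at least $-\delta$. Then $\mathcal U$ contains $\{s_h'>\delta\}$ and is disjoint from $\{s_h'<-\delta\}$. Consequently $S_\delta(s_h')$ is at most twice the number of intervals in $\mathcal U$, which proves the theorem. ■
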